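# Causal Bias Cancellation for Continuous Treatments: How Many Wrong Adjustments Make a Right One

Claude

*Autonomous unpublished manuscript*

## Abstract

When no valid adjustment set is measured, every regression of an outcome on a continuous treatment can be biased. We ask when several biased regressions together determine the average partial effect, and how many are needed. For every causal graph with hidden variables, we find the exact set of values that the true effect and all adjusted effects can take jointly, including adjustments for post-treatment variables. This set is a linear space that can be read from the graph. A family of regressions therefore either yields the effect through a fixed linear combination or leaves it unrestricted, and one can decide which in polynomial time. Whenever the effect is identifiable at all, it is an alternating sum of nested adjustments, with no assumption on functional form. We determine the least number of nested adjustments in every graph. This number is optimal among all families when the treatment has one child. In general, the optimum is NP-hard to approximate.

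## 1 Introduction

The effect of a continuous treatment $X$ on an outcome $Y$ is commonly reported as the slope in $x$ of a regression $\mathbb E[Y\mid x,o]$, where $o$ collects some covariates. Detommaso et al. (2021) split this slope into a causal effect and a causal bias, for arbitrary covariates. When every available covariate set is biased, they propose to evaluate the biases in a fully specified model and to pick the lesser evil. In their statin simulation they also observe that adjusting for post-treatment variables offsets part of the confounding bias.

Such offsetting can be made exact. Suppose that a prescribed dose $X$ affects recovery $Y$ only through the blood concentration $M$, and that unrecorded frailty affects $X$ and $Y$ but has no direct effect on $M$. The unadjusted slope is confounded. The slope adjusted for $M$ is also confounded, and it misses the whole effect. Yet the first slope minus the average of the second is the causal effect, however nonlinear the mechanisms are.

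This suggests combining the evils instead of choosing among them. *Which collections of wrong adjustments determine the right answer, and how small can such a collection be?*

Corollary 2.4 answers the first question for every graph and every collection. Theorem 2.7 shows that combinations of adjustments identify the effect whenever any method does. Theorems 2.8 and 2.9 answer the second question.

### 1.1 Related Work

Shpitser et al. (2010) characterize when one adjustment set is valid. Pearl and Paz (2010) characterize when two sets of pre-treatment covariates give the same adjusted effect: either both are admissible, or the treatment has the same Markov boundary in both. For average derivatives, our Theorem 2.3 gives all constraints among any number of sets, with post-treatment covariates allowed. These constraints do not reduce to equalities between pairs, and the additional ones are what make cancellation possible.

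Shpitser and Pearl (2009), building on Tian and Pearl (2002), show that the effect of a single treatment on the treated is identifiable exactly when no bidirected path joins the treatment to one of its children among the ancestors of the outcome. Our condition (5) is theirs, and some signed sum of adjustments can be extracted by differentiating their formula. Guo and Nabi (2024) develop estimators under a closely related condition. These works start from the whole observed distribution. They do not say which adjusted effects suffice, or how many are necessary.

In linear models, the change in a coefficient caused by adding a mediator equals a product of coefficients (MacKinnon et al., 1995; Gelbach, 2016). That product is the linear version of Pearl's (1995) front-door estimator (Bellemare et al., 2024), so the linear case of the example above is classical. For average derivatives and their causal interpretation, see Powell et al. (1989), Rothenhäusler and Yu (2019) and Hines et al. (2021).

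Our starting identity (3) is a version of the covariance formula of Detommaso et al. (2021), written for endogenous variables. The proofs borrow the pruning form of d-separation (Darwiche, 2009), its form in terms of walks (Shachter, 1998), the idea of building a distribution along one connecting path (Geiger and Pearl, 1990), and Dedekind's argument for the independence of characters.

### 1.2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph on a finite set $\mathcal V$. The variables in $\mathcal M\subseteq\mathcal V$ are *measured*, and the others are *hidden*. We write $\mathrm{Pa}$, $\mathrm{Ch}$ and $\mathrm{An}$ for parents, children and ancestors, with the convention that $S\subseteq\mathrm{An}(S)$. The treatment $X$ and outcome $Y$ are distinct measured variables with $X\in\mathrm{An}(Y)$. Put $J=\mathrm{Ch}(X)\cap\mathrm{An}(Y)$.

A *model* gives each variable $j$ a range, which is a compact box, and a smooth, strictly positive conditional density $p_j(v_j\mid\mathrm{pa}_j)$. The variables $X$ and $Y$ are scalar. Conditional quantile maps turn any model into a structural causal model whose equations are smooth and invertible in their noise. In any structural causal model with independent noises and these conditional densities,

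$$
\mathbb E[Y^{x'}\mid X=x]=\frac1{p(x)}\int y\;p_X(x\mid\mathrm{pa}_X)\prod_{j\ne X}p_j(v_j\mid\mathrm{pa}_j)\Big|_{X=x'}\,dv_{\mathcal V\setminus X}. \tag{1}
$$

The *average partial effect on the treated*, $C(x)$, is the derivative of (1) in $x'$ at $x'=x$.

A *regression set* is a set $S=\{X\}\cup O$ with $O\subseteq\mathcal M\setminus\{X,Y\}$. Its *adjusted effect* is

$$
A_S(x)=\int\partial_x\mathbb E[Y\mid x,o]\;p(o\mid x)\,do. \tag{2}
$$

Thus $A_S$, $C$ and $A_S-C$ are the association, effect and bias of Detommaso et al. (2021), averaged over $o$ given $x$. We write $\bar A_S=\mathbb E[A_S(X)]$ and $\bar C=\mathbb E[C(X)]$. A family $\mathcal F$ of regression sets *determines the effect* if any two models that agree on $\bar A_S$ for all $S\in\mathcal F$ also agree on $\bar C$. This definition allows arbitrary nonlinear combinations.

## 2 Characterization, identification and counting

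We first describe all values that the biases can take together. We then construct a family whose biases cancel, and finally ask whether a smaller family would do.

### 2.1 A characterization of the attainable biases

The value $x$ enters the joint density only through the factors of $X$ and its children. We call these vertices *channels*, and give channel $i$ the score $s_i=\partial_x\log p_i$. Define

$$
\gamma_S(s)=\mathbb E\big[\mathrm{Cov}(Y,s\mid S)\,\big|\,X=x\big],\qquad C_i(x)=\mathbb E[Ys_i\mid X=x].
$$

Differentiating under the integral sign gives $\partial_x\mathbb E[Y\mid x,o]=\sum_i\mathrm{Cov}(Y,s_i\mid x,o)$. Together with (1), this yields

$$
A_S(x)=\sum_{i\in\{X\}\cup\mathrm{Ch}(X)}\gamma_S(s_i),\qquad C(x)=\sum_{i\in J}C_i(x). \tag{3}
$$

Each term of the first sum depends on only part of $S$.

**Definition 2.1.** Let $X\in S\subseteq\mathcal M$. Delete all arrows leaving vertices of $S$. Let $\mathcal G_S$ and $\mathcal G_S^Y$ be the resulting graphs on the original ancestor sets $\mathrm{An}(S)$ and $\mathrm{An}(S\cup\{Y\})$.

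- The *block* $F_i(S)$ is the connected component of $i$ in $\mathcal G_S$, ignoring directions. It is empty if $i\notin\mathrm{An}(S)$.
- Channel $i$ is *open* for a regression set $S$ if $i$ and $Y$ are connected in $\mathcal G_S^Y$. Otherwise it is *closed*.
- The *signature* of an open channel is $\kappa_i(S)=(F_i(S),F_i(S)\cap S)$. We write $\varnothing$ for the signature with empty block.

**Lemma 2.2.** *In a fixed model, $\gamma_S(s_i)$ depends on $S$ only through the pair $(F_i(S),F_i(S)\cap S)$, even if $Y\in S$. It equals $C_i(x)$ if the block is empty. It is zero if the channel is closed.*

*Proof.* See Appendix A.1. ∎

Let $K$ be the set of pairs $(i,\kappa)$ such that $\kappa$ is the signature of $i$ for some regression set. The pair $(i,\varnothing)$ belongs to $K$ exactly when $i\in J$. With $e_{i,\kappa}$ the standard basis of $\mathbb R^K$, put

$$
a_S=\sum_{i\text{ open for }S}e_{i,\kappa_i(S)},\qquad c=\sum_{i\in J}e_{i,\varnothing}.
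$$

By Lemma 2.2, each model defines a vector $t(x)\in\mathbb R^K$ through $t_{i,\kappa_i(S)}(x)=\gamma_S(s_i)$.

**Theorem 2.3.**

*(a) In every model, $A_S(x)=\langle a_S,t(x)\rangle$ for all regression sets $S$, and $C(x)=\langle c,t(x)\rangle$.*

*(b) For every $\tau\in\mathbb R^K$ and $x_0\in\mathbb R$, there is a model with $t(x_0)=\tau$, and there is a model with $\mathbb E[t(X)]=\tau$. All variables in these models can be taken to be scalar.*

*Hence the vector $((\bar A_S)_S,\bar C)$ ranges over exactly the linear space*

$$
\big\{\big((\langle a_S,\tau\rangle)_S,\ \langle c,\tau\rangle\big):\tau\in\mathbb R^K\big\},
$$

*and so does the vector $((A_S(x_0))_S,C(x_0))$.*

*Proof.* Part (a) follows from (3) and Lemma 2.2. For part (b), see Appendix A.2. ∎

**Corollary 2.4.** *A family $\mathcal F$ determines the effect if and only if there are real weights $(\mu_S)_{S\in\mathcal F}$ such that, for every $(i,\kappa)\in K$,*

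$$
\sum_{S\in\mathcal F:\ i\text{ open},\ \kappa_i(S)=\kappa}\mu_S=\begin{cases}1&\text{if }\kappa=\varnothing,\\0&\text{otherwise.}\end{cases} \tag{4}
$$

*In that case $C(x)=\sum_S\mu_SA_S(x)$ for every model and every $x$. Otherwise, every attainable value of $(\bar A_S)_{S\in\mathcal F}$ is compatible with every real value of $\bar C$. The condition can be tested in time polynomial in $|\mathcal V|$ and $|\mathcal F|$.*

*Proof.* The equations say that $c=\sum_S\mu_Sa_S$, so sufficiency follows from Theorem 2.3(a). If they have no solution, some vector $u$ is orthogonal to all $a_S$ with $S\in\mathcal F$ and has $\langle c,u\rangle=1$. By Theorem 2.3(b), any multiple of $u$ can be added to $\mathbb E[t(X)]$. Finally, signatures are found by graph search, and at most $(|\mathcal F|+1)|\mathcal V|$ of the equations are nontrivial. ∎

**Remark 2.5.** (i) Choosing regressions adaptively does not reduce the number needed in the worst case. Run an always correct procedure on a model with $\mathbb E[t(X)]=0$. It behaves identically on every model in which the requested adjusted effects vanish, so the requested family must satisfy (4).

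(ii) Cancellation requires post-treatment covariates. If no covariate in $S$ descends from $X$, then $a_S=c$ or $a_S=c+e_{X,\kappa}$ for some $\kappa$. If all sets in $\mathcal F$ are of the second kind, (4) requires both $\sum_S\mu_S=1$ and $\sum_S\mu_S=0$.

### 2.2 Identification by alternating adjustments

Lemma 2.2 suggests removing as many covariates as possible while keeping either the block of $X$ or the blocks of its children. We alternate between the two.

**Definition 2.6.** Put $S_0=\mathcal M\cap\mathrm{An}(Y)$ and

$$
\mathsf P(S)=\mathcal M\cap\mathrm{An}\big(F_X(S)\big),\qquad \mathsf Q(S)=\mathcal M\cap\mathrm{An}\Big(\bigcup_{i\in J}F_i(S)\Big).
$$

A *run* is the sequence $S_1,S_2,\dots$ obtained from $S_0$ by applying $\mathsf P$ and $\mathsf Q$ alternately, stopping just before the empty set. There are two runs, one for each choice of first operation.

Let $n=|S_0|-2$ be the number of measured covariates that are ancestors of $Y$.

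**Theorem 2.7.** *The following are equivalent.*

*(a) The distribution of the measured variables determines $\bar C$.*

*(b) Some family of regression sets determines the effect.*

*(c) The graph satisfies*

$$
F_X(S_0)\cap J=\emptyset. \tag{5}
$$

*Under these conditions both runs are finite and their lengths differ. The shorter one consists of regression sets $S_1\supsetneq\dots\supsetneq S_\ell$ with $\ell\le n+1$. In every model and at every $x$,*

$$
C(x)=A_{S_\ell}(x)-A_{S_{\ell-1}}(x)+\dots+(-1)^{\ell-1}A_{S_1}(x). \tag{6}
$$

*Proof.* See Appendix A.3. ∎

The effect can thus be read from a table of nonparametric regressions in which covariates are added in stages, provided that the stages are chosen from the graph. Estimation needs no new machinery. If each $\bar A_{S_k}$ has an asymptotically linear estimator, their alternating sum is asymptotically linear for $\bar C$.

### 2.3 The number of adjustments

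Assume (5), and let $\rho$ be the smallest size of a family that determines the effect. A family is *nested* if it is totally ordered by inclusion.

**Theorem 2.8.** *The smallest nested family that determines the effect has exactly $\ell$ members. If $|J|=1$, then $\rho=\ell$. For every $n\ge0$ there is a graph with $n$ measured covariates and $\rho=n+1$.*

*Proof.* See Appendix A.4. ∎

In the extremal graphs, $n+1$ adjusted effects give the causal effect exactly, while any $n$ of them leave it completely unrestricted.

When $X$ has several children, it can be cheaper to treat them in separate batches. Finding the best batches is at least as hard as graph colouring.

**Theorem 2.9.** *For every $\varepsilon>0$, it is NP-hard to approximate $\rho$ within a factor $|\mathcal V|^{1/2-\varepsilon}$ on graphs satisfying (5). There are also graphs with $\rho\le4$ and arbitrarily large $\ell$.*

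*Proof.* See Appendix A.5. ∎

## 3 Examples

Below, $L$ is hidden, and $A_{XM}$ abbreviates $A_{\{X,M\}}$. The closed forms use independent standard normal variables $L$ and $U_j$. These models do not have compact range, so we compute their effects directly.

### 3.1 Confounding and overcontrol

Consider $X\to M\to Y$ with $X\leftarrow L\to Y$. The shorter run is $\{X,M\},\{X\}$, so $C=A_X-A_{XM}$. For instance, let

$$
X=L+U_1,\qquad M=X+U_2,\qquad Y=LM^2+U_3.
$$

Then $A_X(x)=(3x^2+1)/2$ and $A_{XM}(x)=(x^2+1)/2$. Their difference is $x^2$, which equals $C(x)=\mathbb E[2LM\mid X=x]$.

### 3.2 A confounded intermediate variable

Consider the graph of the equations

$$
\begin{aligned}
X&=L+U_1, & M_1&=\alpha X+U_2, & R&=\beta M_1+L+U_3,\\
M_2&=\lambda X+R+U_4, & Y&=\delta M_2+L+U_5.
\end{aligned}
$$

Here $\ell=4$ and $C=\delta(\alpha\beta+\lambda)$. The terms of (6) are as follows.

| Regression set | Adjusted effect | Sign |
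|---|---|---|
| $X$ | $\delta(\alpha\beta+\lambda)+(\delta+1)/2$ | $+$ |
| $X,M_1$ | $\delta\lambda+(\delta+1)/2$ | $-$ |
| $X,M_1,R$ | $\delta\lambda+1/3$ | $+$ |
| $X,M_1,R,M_2$ | $1/3$ | $-$ |

The signed sum is $C$. By Theorem 2.7, the same signs work for every nonlinear model on this graph.

### 3.3 Pooling studies with missing covariates

Consider $X\to M_j\to Y$ for $j=1,2,3$, with $X\leftarrow L\to Y$. Channel $X$ has the same signature for every regression set. Channel $M_j$ is closed if $M_j\in S$ and has signature $\varnothing$ otherwise. Hence

$$
C=3A_X-A_{XM_1}-A_{XM_2}-A_{XM_3}.
$$

Four studies of one population can therefore be combined even if none of them records two mediators, and even if the mediators interact arbitrarily. The four vectors $a_S$ are linearly independent and all four weights are nonzero. By Corollary 2.4, any three of the four reported numbers leave the effect unrestricted.

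## 4 Conclusion and future direction

For a continuous treatment, covariate adjustment becomes a complete identification method for the average partial effect once adjusted effects may be added and subtracted. We characterized the families that suffice, found the shortest nested family, and showed that the unrestricted minimum is hard to approximate.

The lower bounds concern the nonparametric model and use only the adjusted effects. Parametric assumptions or other regression outputs may reduce the number needed. We have also left statistical efficiency aside. When (4) has many solutions, it would be useful to know which has the smallest asymptotic variance.

## References

Bellemare, M. F., Bloem, J. R., and Wexler, N. The paper of how: Estimating treatment effects using the front-door criterion. *Oxford Bulletin of Economics and Statistics*, 2024.

Darwiche, A. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

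Detommaso, G., Brückner, M., Schulz, P., and Chernozhukov, V. Causal bias quantification for continuous treatments. arXiv:2106.09762, 2021.

Geiger, D. and Pearl, J. On the logic of causal models. In *Uncertainty in Artificial Intelligence 4*, 1990.

Gelbach, J. B. When do covariates matter? And which ones, and how much? *Journal of Labor Economics*, 34(2), 2016.

Guo, A. and Nabi, R. Average causal effect estimation in DAGs with hidden variables: Beyond back-door and front-door criteria. arXiv:2409.03962, 2024.

Hines, O., Diaz-Ordaz, K., and Vansteelandt, S. Parameterising the effect of a continuous treatment using average derivative effects. arXiv:2109.13124, 2021.

MacKinnon, D. P., Warsi, G., and Dwyer, J. H. A simulation study of mediated effect measures. *Multivariate Behavioral Research*, 30(1), 1995.

Pearl, J. Causal diagrams for empirical research. *Biometrika*, 82(4), 1995.

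Pearl, J. and Paz, A. Confounding equivalence in causal inference. In *UAI*, 2010. arXiv:1203.3505.

Powell, J. L., Stock, J. H., and Stoker, T. M. Semiparametric estimation of index coefficients. *Econometrica*, 57(6), 1989.

Rothenhäusler, D. and Yu, B. Incremental causal effects. arXiv:1907.13258, 2019.

Shachter, R. D. Bayes-ball: The rational pastime. In *UAI*, 1998.

Shpitser, I. and Pearl, J. Effects of treatment on the treated: Identification and generalization. In *UAI*, 2009. arXiv:1205.2615.

Shpitser, I., VanderWeele, T., and Robins, J. M. On the validity of covariate adjustment for estimating causal effects. In *UAI*, 2010.

Tian, J. and Pearl, J. A general identification condition for causal effects. In *AAAI*, 2002.

Zuckerman, D. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.

## A Proofs

A shortest directed path from a vertex of $F_i(S)$ to $S$ uses no arrow leaving $S$, so it stays in the block. We will repeatedly use the consequence

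$$
\mathrm{An}(F_i(S))=\mathrm{An}(F_i(S)\cap S). \tag{7}
$$

A *direction* for channel $i$ is a bounded function $s$ of $(v_i,\mathrm{pa}_i)$. If $i\ne X$, we also require it to be centred: $\int s\,p_i\,dv_i=0$ for every value of the parents. The score $s_i$ is a direction.

### A.1 Proof of Lemma 2.2

Let $T$ be $S$ or $S\cup\{Y\}$, and consider the corresponding graph $\mathcal G_S$ or $\mathcal G_S^Y$. The conditional density of $\mathrm{An}(T)\setminus S$ given $S$ is proportional to $\prod_{j\in\mathrm{An}(T)}p_j$. Every argument of $p_j$ outside $S$ lies in the component of $j$. The components are therefore conditionally independent given $S$.

If $i\in\mathrm{An}(T)$, then $s_i$ is a function of $S$ and the component of $i$. If $i\notin\mathrm{An}(T)$, then $i\ne X$ and $T$ consists of non-descendants of $i$. Centring then gives $\mathbb E[s_i\mid T]=0$.

Take $T=S\cup\{Y\}$. In both cases, a closed channel has $\mathrm{Cov}(Y,s_i\mid S)=0$.

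Now take $T=S$ and write $F=F_i(S)$. If $F$ is empty, then $\mathbb E[s_i\mid S]=0$. Otherwise,

$$
\mathbb E[s_i\mid S]=\frac{\int s_i\prod_{j\in F}p_j\,dv_{F\setminus S}}{\int\prod_{j\in F}p_j\,dv_{F\setminus S}}.
$$

This random variable depends on $S$ only through $(F,F\cap S)$. The remaining claims follow from

$$
\gamma_S(s)=\mathbb E[Ys\mid X=x]-\mathbb E\big[Y\,\mathbb E[s\mid S]\,\big|\,X=x\big]. \tag{8}
$$

∎

### A.2 Proof of Theorem 2.3(b)

We first prove linear independence using finite networks, and then transfer it to smooth models. Fix a channel $i$ in Steps 1–3.

A *test* consists of:

- a Bayesian network on $\mathcal G$ with finite state spaces, in which zero probabilities are allowed;
- a state $x_*$ of $X$ with positive probability;
- a real function $h$ of the state of $Y$;
- a direction $s$ for channel $i$.

On a test, define $\gamma_S=\mathbb E[\mathrm{Cov}(h,s\mid S)\mid X=x_*]$.

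**Step 1: walks distinguish signatures.** Consider walks $w_0=i,w_1,\dots,w_q=Y$ in $\mathcal G$, with repeated vertices and edges allowed. Add one extra arrow pointing into position $0$. A position $k<q$ is a *collider* if both adjacent arrows point into it. Position $q$ is a non-collider. Call the walk *$S$-open* if $w_k\in S$ holds exactly at its colliders.

We claim that if channel $i$ is open for $S$, then some $S$-open walk visits every vertex of $F=F_i(S)$.

If $F$ is empty, a directed path from $i$ to $Y$ will do. Otherwise take a path from $i$ to $Y$ in $\mathcal G_S^Y$. If it leaves $\mathrm{An}(S)$, its first vertex outside that set is entered along an arrow and is an ancestor of $Y$. Replace the rest of the path by a directed path from that vertex to $Y$. Now prefix a tour of $F$ in $\mathcal G_S$ that starts and ends at $i$.

No arrow of the resulting walk leaves $S$, so every position in $S$ is a collider. All colliders lie in $F\subseteq\mathrm{An}(S)$. At each collider outside $S$, insert a detour down a shortest directed path to $S$ and back. The walk is now $S$-open, which proves the claim.

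Suppose this walk is also $S'$-open. Then $F\cap S=F\cap S'$. By (7), $F\subseteq\mathrm{An}(S')$, and $F$ remains connected in $\mathcal G_{S'}$. Thus $F_i(S)\subseteq F_i(S')$. The same reasoning applies with $S$ and $S'$ exchanged. Hence, if the channel is open for both sets and the signatures differ, some walk is open for exactly one of them.

**Step 2: tests distinguish signatures.** Take an $S$-open walk with $m$ colliders. They cut it into stretches $0,\dots,m$. Each stretch has one source, and the source of stretch $0$ is the tail of the extra arrow.

Let $z_0,\dots,z_m$ be independent fair signs. Put $\xi_k=z_l$ at each non-collider position $k$ in stretch $l$. At the $l$-th collider, put $\xi_k=z_{l-1}+z_l$. The state of a vertex $v$ is the tuple $(\xi_k:w_k=v)$.

Each $\xi_k$ is either a fresh sign or the sum of the values pointing into position $k$, where $z_0$ counts as private noise of $i$. So this is a Bayesian network on $\mathcal G$. Let $h=\xi_q=z_m$ and $s=z_0$. Since $s$ equals $\xi_0$ or $\xi_0-\xi_1$, according to whether position $0$ is a non-collider or a collider, it is a direction. Every occurrence of $X$ is a collider. Let $x_*$ be the state in which all of these occurrences are zero.

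Conditioning on $S$ reveals exactly the $m$ sums. If any sum is nonzero, all signs are determined. If all sums vanish, then $z_0$ is still fair and $z_m=(-1)^mz_0$. Therefore

$$
\gamma_S=(-1)^m\Pr(\text{all sums vanish}\mid X=x_*)\ne0.
$$

Suppose the walk is not $S'$-open. Then $S'$ reveals some sign directly or omits some sum. Given $S'$, the signs are uniform subject to constraints on single signs and on consecutive pairs. A fixed sign or a missing pair constraint breaks this chain, so $z_0$ and $z_m$ are conditionally independent. Hence $\gamma_{S'}=0$.

Let $S^1,\dots,S^d$ represent the distinct signatures of channel $i$. We have shown that $\gamma_{S^1},\dots,\gamma_{S^d}$ are nonzero and pairwise distinct as functions on tests.

**Step 3: linear independence.** As in (8), write $\gamma_{S^k}=g_0-g_k$, where

$$
g_0=\mathbb E[hs\mid x_*],\qquad g_k=\mathbb E\big[h\,\mathbb E[s\mid S^k]\,\big|\,x_*\big].
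$$

By Step 2, the functions $g_0,\dots,g_d$ are pairwise distinct.

Define the product of two tests by running their networks independently, pairing the states at each vertex, and taking $x_*=(x_*^1,x_*^2)$, $h=h^1h^2$ and $s=s^1s^2$. This is again a test, and every $g_k$ is multiplicative under this product. Adjoin a formal unit test on which every $g_k$ equals $1$.

A nontrivial linear relation among the $\gamma_{S^k}$ gives a nontrivial relation $\sum_k\lambda_kg_k=0$. Its coefficients sum to zero, so it also holds on the unit.

Among the nontrivial relations valid on all tests and on the unit, choose one with the fewest terms. It has at least two terms, say those of $g_a$ and $g_b$. Choose a test $\nu$ with $g_a(\nu)\ne g_b(\nu)$. By multiplicativity,

$$
\sum_k\lambda_k\big(g_k(\nu)-g_a(\nu)\big)\,g_k=0.
$$

This is a shorter nontrivial relation, a contradiction. So the $\gamma_{S^k}$ are linearly independent, and there are $d$ tests on which their values form an invertible matrix.

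**Step 4: one smooth model.** Take these tests for all channels. Run their networks independently and form tuples of states. This time, let $h$ be the *sum* of their outcome functions, and keep their directions separate. Conditional covariances between different networks vanish. We obtain one network, one state $x_*$ and one function $h$, together with directions $\sigma^{i,1},\sigma^{i,2},\dots$ for each channel, such that every matrix

$$
\Gamma_i=\big[\gamma_{S^k}(\sigma^{i,l})\big]_{k,l}
$$

is invertible. Here $S^k$ runs over the representatives for channel $i$. Channels that are never open can be ignored.

Mix every conditional distribution with a small multiple of the uniform one, and recentre the directions. The entries of $\Gamma_i$ are continuous under this change, because the contribution of each configuration of $S^k$ is bounded by a constant times its probability. We may thus assume that all probabilities are positive.

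Number the states of each variable $1,2,\dots$. The product of the determinants of the $\Gamma_i$ is a nonzero polynomial in the values of $h$. It cannot vanish on an open set, so we may also assume that $|h(k)-k|<1/6$ for every state $k$ of $Y$.

Replace state $k$ of each variable by an independently drawn point of the cell $[k-\frac12,k+\frac12]$. For $Y$, use the positive density $1+12(h(k)-k)(y-k)$, whose mean is $h(k)$. For the other variables, use the uniform density. Conditional densities depend on the parents only through their cells, and directions depend only on cells. At the centre $x_0$ of the cell of $x_*$, the matrices $\Gamma_i$ for the real outcome $Y$ are unchanged.

Extend the densities and directions by the constant $1$ outside their boxes and convolve them with a shrinking smooth mollifier. Then renormalize and recentre. The resulting functions are uniformly bounded, the densities are uniformly bounded away from zero, and all of them converge away from cell boundaries. By dominated convergence at $x=x_0$, the matrices converge.

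We therefore have a smooth scalar model $p^0$, with smooth directions, whose matrices $\Gamma_i(x)$ are invertible on an open interval around $x_0$.

**Step 5: prescribing the values.** Take distinct points $x_1,\dots,x_N$ in that interval. For each $i$ and $l$, let $\sigma_{il}$ be any linear combination of the directions chosen for channel $i$. Define

$$
p_i=p_i^0+\sum_{l=1}^N\eta(x-x_l)\,\big(p_i^0\sigma_{il}\big)\Big|_{x=x_l}.
$$

Here $\eta$ is smooth and odd, with $\eta'(0)=1$. Choose its support and supremum so small that its translates have disjoint supports inside the range of $X$, and that all $p_i$ stay positive.

The new densities integrate to one. For $i=X$ this follows from $\int\eta=0$, and for a child it follows from centring.

At $x=x_l$, the conditional distribution of the other variables is unchanged, while the score of channel $i$ increases by $\sigma_{il}$. Since the $\Gamma_i(x_l)$ are invertible, we can prescribe $t(x_1),\dots,t(x_N)$ arbitrarily. Translating $X$ proves the pointwise claim.

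For the averaged claim, let these prescribed values include every standard basis vector of $\mathbb R^K$ and its negative. Given a smooth positive function $\omega$, replace $X$ by $\psi(X)$, where $\psi'=1/\omega$. Every score is multiplied by $\omega(x)$. The score of $X$ also gains a function of $x$ alone, which does not affect covariances given $S$. So the mean of $t$ in the new model is

$$
\int\omega(x)\,t(x)\,p(x)\,dx.
$$

As $\omega$ varies, these vectors form a convex cone. Concentrating $\omega$ near each $x_l$ shows that the closure of the cone contains every basis vector and its negative. The cone is therefore dense, and a dense convex subset of $\mathbb R^K$ is the whole space. ∎

### A.3 Proof of Theorem 2.7

Clearly (b) implies (a).

**(c) implies (b) and (6).** Consider either run, and put $T_k=\mathrm{An}(S_k)$. Say that step $k$ *keeps* channel $X$ if it applies $\mathsf P$, and keeps the channels in $J$ if it applies $\mathsf Q$.

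By (7), $T_k$ is the set of ancestors of the blocks $F_i(S_{k-1})$ of the kept channels. Hence $T_k\subseteq T_{k-1}$ and $S_k=\mathcal M\cap T_k$. It follows that $\mathcal G_{S_k}$ is the subgraph of $\mathcal G_{S_0}$ induced on $T_k$. Blocks can therefore only shrink, and

$$
F_i(S_k)=F_i(S_{k-1})\quad\text{whenever step }k\text{ keeps }i. \tag{9}
$$

By (5), the block of $X$ is always disjoint from the blocks of the channels in $J$.

Let $k\ge1$, and take a vertex of $T_k$ that has no child in $T_k$. It is measured and belongs to a block kept at step $k$. It is therefore neither in nor an ancestor of a block kept at step $k+1$. Thus $S_{k+1}\subsetneq S_k$, and the run is finite.

We have $X\in\mathsf P(S)$ for every $S$ in a run, and $\mathsf Q(S_0)\ne\emptyset$. So the last set of each run is produced by $\mathsf P$. The run beginning with $\mathsf P$ has odd length, and the other has even length.

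In the shorter run, $Y\notin S_1$. Otherwise $S_1=S_0$, and deleting the first step would give the other run, which would then be shorter. So $S_1,\dots,S_\ell$ are strictly nested regression sets, and $\ell\le n+1$.

By (9) and Lemma 2.2, $\gamma_{S_k}(s_i)=\gamma_{S_{k-1}}(s_i)$ whenever step $k$ keeps $i$. Also $\gamma_{S_0}(s_i)=0$, because $Y\in S_0$. Now consider $\sum_{k=1}^\ell(-1)^{\ell-k}\gamma_{S_k}(s_i)$ for each channel.

- Channel $X$ is kept at steps $\ell,\ell-2,\dots$. Its terms cancel in pairs and the sum is zero.
- A channel $i\in J$ is kept at steps $\ell-1,\ell-3,\dots$. Only $\gamma_{S_\ell}(s_i)$ remains. Since $\mathsf Q(S_\ell)=\emptyset$, its block is empty and this term is $C_i(x)$.
- A child outside $J$ is closed for every $S_k$ and contributes zero.

Summing over channels and using (3) proves (6).

**(a) implies (c).** Suppose that a path in $\mathcal G_{S_0}$ joins $X$ to some $i\in J$. We construct two models with the same measured distribution and different values of $\bar C$.

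For each $u\in\mathrm{An}(Y)$, choose a directed path from $u$ to $Y$, and let $f(u)$ be its first measured vertex, possibly $u$ itself. Every arrow $u\to u'$ of $\mathcal G_{S_0}$ has a hidden tail. Both $f(u)$ and $f(u')$ are then reached from $u$ by directed paths with hidden interiors.

Apply $f$ along the path from $X$ to $i$ and remove loops. This gives distinct vertices $Z_0=X,Z_1,\dots,Z_k=f(i)$ of $S_0$, with $k\ge1$. Each consecutive pair is reached from a common hidden vertex by directed paths with hidden interiors.

For each $j\in S_0\setminus\{Y\}$, choose a child $u\in\mathrm{An}(Y)$ and put $\pi(j)=f(u)$. Choose $\pi(X)=Z_k$. Iterating $\pi$ always leads to $Y$.

We first define the models in reduced form. Let $L_1,\dots,L_k$ be independent and uniform on $[0,1]$, and put $\phi(v)=\sqrt2\sin2\pi v$. Give each $j\in S_0$ the conditional density $1+\epsilon q_j$ on $[0,1]$, where $\epsilon>0$ is small and

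$$
q_j=\phi(v_j)\prod_{l\ne X:\ \pi(l)=j}\phi(v_l)\prod_{a:\ j\in\{Z_{a-1},Z_a\}}\phi(L_a).
$$

In the first model, multiply $q_X$ by $\cos2\pi x$. In the second, multiply $q_{Z_k}$ by $\cos2\pi x$ instead. Both choices give densities, since $\phi(x)$ and $\phi(x)\cos2\pi x$ integrate to zero. The measured variables outside $S_0$ are independent and uniform.

Expand $\prod_j(1+\epsilon q_j)$ as a sum over subsets of $S_0$. After integrating out the $L_a$, a subset survives only if it contains all or none of $Z_0,\dots,Z_k$. The position of the cosine is then irrelevant, so the measured distributions agree.

In the first model, no density other than $p_X$ depends on $x$. Hence $\bar C=0$.

In the second model, differentiate (1) and expand in the same way. A surviving subset contains $Z_k$, and hence every $Z_a$. For $l\notin\{X,Y\}$, integration over $v_l$ forces it to contain both or neither of $l$ and $\pi(l)$. It therefore contains $Y$, and then all of $S_0$. Using $\int\phi^2=1$ and $\int y\phi(y)\,dy=-\sqrt2/(2\pi)$, we find

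$$
p(x)\,C(x)=2\epsilon^{|S_0|}\sin^2 2\pi x.
$$

Thus $\bar C>0$.

It remains to realize both models on $\mathcal G$. Make $L_a$ a new coordinate of the corresponding common hidden vertex. Each factor of $q_j$ that involves another variable is a signal of modulus at most $\sqrt2$. It must travel to $j$ along a directed path with hidden interior.

For each signal and each interior vertex of its path, add a new coordinate $v\in[0,1]$ with density $1+\frac13\phi(v)\zeta$, where $\zeta$ is the incoming signal. This coordinate passes on $\phi(v)$. Unused hidden vertices are independent and uniform.

All these densities are smooth and positive. Integrating out the relay coordinates multiplies each $q_j$ by a power of $1/3$, both in the measured distribution and in (1). The power is the same in the two models, so the conclusions above persist. ∎

### A.4 Proof of Theorem 2.8

Theorem 2.7 supplies a nested family of size $\ell$. For the lower bound, let $\mathcal F$ determine the effect, and let $\mu$ satisfy (4). For a subfamily $E$, write $\mu(E)=\sum_{S\in E}\mu_S$.

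Use the *longer* run $S_1,\dots,S_r$, so that $r\ge\ell+1$. Let $D=F_i(S_k)$ be a nonempty block, where $0\le k\le r$ and $i\in\{X\}\cup J$. Put

$$
E(D)=\{S\in\mathcal F:D\not\subseteq\mathrm{An}(S)\}.
$$

We claim that

$$
\mu(E(D))=\begin{cases}0&\text{if }i=X,\\1&\text{if }i\in J.\end{cases} \tag{10}
$$

The set $D\subseteq\mathrm{An}(Y)$ contains $i$ and is connected by arrows with hidden tails. No regression set deletes these arrows. Hence $D\subseteq\mathrm{An}(S)$ if and only if $D\subseteq F_i(S)$.

If $S\in E(D)$, a vertex of $D\setminus\mathrm{An}(S)$ has a directed path to $Y$ that avoids $S$. So channel $i$ is open for $S$.

Thus $E(D)$ consists exactly of the sets for which $i$ is open and has a block not containing $D$. It is a union of signature classes. When $i\in J$, one of these is the class of $\varnothing$, whereas $\varnothing$ is never a signature of $X$. Summing (4) over these classes proves (10).

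Now put $E_k=\{S\in\mathcal F:S_k\not\subseteq\mathrm{An}(S)\}$ for $1\le k\le r$. Then $E_1\supseteq\dots\supseteq E_r$.

If step $k$ applies $\mathsf P$, then $E_k=E(F_X(S_{k-1}))$, and $\mu(E_k)=0$.

If step $k$ applies $\mathsf Q$, then $E_k$ is the union of the families $E(F_i(S_{k-1}))$ over those $i\in J$ with nonempty block. There is at least one such $i$. If $|J|=1$, the union has one term. If $\mathcal F$ is nested, each term is an initial segment of $\mathcal F$, so the union equals one of its terms. In both cases $\mu(E_k)=1$.

The numbers $\mu(E_k)$ therefore alternate between $0$ and $1$. The $r-1$ disjoint differences $E_k\setminus E_{k+1}$ are all nonempty, and $|\mathcal F|\ge r-1\ge\ell$.

For the last claim, take a measured chain

$$
X=W_0\to W_1\to\dots\to W_{n+1}=Y
$$

and delete its first arrow. Add a hidden vertex $L$ pointing to every even-numbered $W_k$. Add a hidden child $L'$ of $X$ pointing to every odd-numbered $W_k$. Then $J=\{L'\}$ and (5) holds.

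On an initial segment of $W_0,\dots,W_{n+1}$, the operation $\mathsf P$ truncates at the last even index and $\mathsf Q$ at the last odd index. The shorter run thus removes one vertex per step, and $\rho=\ell=n+1$. ∎

### A.5 Proof of Theorem 2.9

Let $H$ be an undirected graph with $m$ vertices and chromatic number $\chi$. We construct a causal graph with

$$
\chi\le\rho\le2\chi. \tag{11}
$$

For each vertex $v$ of $H$, create a measured chain

$$
W_v\to M_{v,1}\to R_{v,1}\to M_{v,2}\to\dots\to M_{v,m}\to R_{v,m}\to Y,
$$

and add $X\to M_{v,k}$ for every $k$. Add a hidden vertex $L$ pointing to $X$, to $Y$ and to every $W_v$. For each vertex $u$ of $H$, add a hidden vertex $L_u$ pointing to $W_u$ and to every $R_{v,k}$ with $v$ adjacent to $u$.

The graph has $2m^2+2m+3$ vertices. It satisfies (5), because each $M_{v,k}$ is measured and has only measured parents. Channel $X$ is open for every regression set, through $X\leftarrow L\to Y$.

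**Upper bound.** For an independent set $Z$ of $H$, put

$$
S^-=\{X\}\cup\{W_v:v\in Z\},\qquad S^+=S^-\cup\{M_{v,k},R_{v,k}:v\in Z,\ 1\le k\le m\}.
$$

Because $Z$ is independent, the block of $X$ for both sets is $\{X,L\}\cup\{W_v,L_v:v\in Z\}$. The two signatures of $X$ therefore agree.

Every channel $M_{v,k}$ has signature $\varnothing$ for $S^-$. For $S^+$, it has signature $\varnothing$ if $v\notin Z$ and is closed if $v\in Z$. Hence

$$
a_{S^-}-a_{S^+}=\sum_{v\in Z}\sum_{k=1}^me_{M_{v,k},\varnothing}.
$$

Summing over the classes of an optimal colouring gives $c$. Thus $\rho\le2\chi$.

**Lower bound.** Let $\mathcal F$ determine the effect, with weights $\mu$. Since $\chi\le m$, we may assume that $|\mathcal F|<m$.

Fix $v$ and $k$. Channel $X$ is always open, so (4) gives total weight $0$ to the sets $S$ with $R_{v,k}\notin F_X(S)$. These include the sets with $M_{v,k}\notin\mathrm{An}(S)$, which have total weight $1$. Hence some $S_{v,k}\in\mathcal F$ satisfies

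$$
M_{v,k}\in\mathrm{An}(S_{v,k}),\qquad R_{v,k}\notin F_X(S_{v,k}).
$$

Since $|\mathcal F|<m$, there are $k<k'$ with $S_{v,k}=S_{v,k'}$. Call this set $S(v)$. Both $W_v$ and $R_{v,k}$ are ancestors of $M_{v,k'}$, and hence of $S(v)$.

Let $u$ be adjacent to $v$. If $W_u$ were an ancestor of $S(v)$, the path

$$
X\leftarrow L\to W_u\leftarrow L_u\to R_{v,k}
$$

would put $R_{v,k}$ in $F_X(S(v))$, a contradiction. So $W_u$ is an ancestor of $S(u)$ but not of $S(v)$. The map $v\mapsto S(v)$ is therefore a proper colouring, and $|\mathcal F|\ge\chi$. This proves (11).

Zuckerman (2007) proves that, for every $\varepsilon>0$, approximating the chromatic number of an $m$-vertex graph within a factor $m^{1-\varepsilon}$ is NP-hard. For large $m$,

$$
2(2m^2+2m+3)^{1/2-\varepsilon}\le m^{1-\varepsilon},
$$

so (11) gives the hardness claim.

Finally, the lower-bound argument shows that $S(u)$ and $S(v)$ are incomparable under inclusion whenever $u$ and $v$ are adjacent. If $H$ has an edge, every nested family that determines the effect must therefore have at least $m$ members. Taking $H$ bipartite with at least one edge gives $\rho\le4$ and $\ell\ge m$. ∎
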